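\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the CRAFT Guarantee for\\
Offline Action-Free Learning of Ex-BMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Video of an agent shows how a scene changes, but not which changes the agent
caused. Levine, Stone and Zhang (2025) showed that videos of two sufficiently
different agents can resolve this ambiguity: their algorithm, CRAFT, learns the
controllable state of an Exogenous Block MDP (Ex-BMDP) from polynomially many
action-free trajectories. In this work, we give a short, self-contained proof of
their theorem, for the same algorithm under the same assumptions. The argument
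uses Hoeffding's inequality once. This identifies a small set of trajectories
outside of which CRAFT reconstructs every latent state exactly, and the rest is
counting. The resulting sample-complexity bound is also smaller, by one power of
the coverage parameter.
\end{abstract}

\section{Introduction}
In many control problems, such as navigation from camera images, most of what an
agent sees is outside its control. The Ex-BMDP model \citep{efroni} describes
such environments by a small controllable state together with a time-correlated
noise process. Representation learning aims to extract the former and discard the
latter.

It would be attractive to learn this representation from video alone. However,
\citet{misra} showed that this cannot be done efficiently in general.
\citet{levine} then found a tractable case, in which the videos come from
\emph{two agents with different policies}. Their algorithm, CRAFT, predicts which
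agent produced each transition, and groups transitions by the predicted log-odds.

The analysis of CRAFT has to cope with the fact that the algorithm trains on
datasets which it has assembled itself, and which are therefore neither clean nor
independent. The original proof does so through seven auxiliary results,
including a separate statistical analysis of each of the algorithm's three
training steps. To our knowledge, it is the only proof to date.

In this work, we prove the full theorem from one concentration event and three
short deterministic lemmas. The only outside result we use is Hoeffding's
inequality.

\section{Background}
This section restates the setting of \citet{levine}, using sets of trajectory
indices in place of multisets of observations.

\subsection{General Notation}
We write $[N]=\{1,\dots,N\}$. Two sets $I$ and $J$ \emph{agree outside} a set $Z$
if $I\setminus Z=J\setminus Z$.

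\subsection{Ex-BMDP Framework}
An episode has $H\ge2$ steps. The controllable state $s_h$ lies in a finite set
$\cS_h^*$, with $|\cS_1^*|=1$, and $s_{h+1}$ is determined by $s_h$ and the
action. We regard the sets $\cS_h^*$ as disjoint. A pair
$(u,s)\in\cS_h^*\times\cS_{h+1}^*$ is an \emph{edge}, and $s$ is a
\emph{successor} of $u$, if some action leads from $u$ to $s$.

The exogenous state $e_h$ follows a Markov chain that actions do not affect, with
marginals $P_h^e$. The observation $x_h\in\mathcal X_h$ is drawn from
$\mathcal Q_h(s_h,e_h)$, and an unknown encoder satisfies $\phi_h^*(x_h)=s_h$.
For $s\in\cS_h^*$, let $P_s=\mathcal Q_h(s,P_h^e)$ be the law of an observation
of $s$, and let $P_st$ be the mean of a function $t$ under this law.

\subsection{Action-Free, Offline Setting}
The learner sees $n$ trajectories $(x_1^i,\dots,x_H^i)$, $i\in[n]$. It knows the
partition $[n]=A\cup B$ according to the agent that produced them. It does not
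see the actions or the latent paths $(s_1^i,\dots,s_H^i)$. For $u\in\cS_h^*$ and
$s\in\cS_{h+1}^*$, put
\[
I(u)=\{i:s_h^i=u\},\qquad I(u,s)=I(u)\cap I(s).
\]

\subsection{Technical Assumptions: Data Collection}\label{sec:data}
The latent paths may be generated in any way. Given all of them, the $n$
exogenous sequences are independent copies of the exogenous chain, and the
observations are emitted independently from $\mathcal Q$. This is the
factorization in Equation~1 of \citet{levine}. As in that paper, we condition on
the latent paths throughout, so the sets $I(u,s)$ are not random.

\subsection{Technical Assumptions: Coverage, Diversity, and Realizability}
\label{sec:cover}
For an edge $(u,s)$, define agent $A$'s share and its log-odds:
\[
p_{u,s}=\frac{|A\cap I(u,s)|}{|I(u,s)|},\qquad
\theta_{u,s}=\ln\frac{p_{u,s}}{1-p_{u,s}}.
\]
The learner knows $\nu,\alpha,\eta>0$ such that, for every edge $(u,s)$ and every
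other successor $s'$ of $u$,
\begin{equation}\label{eq:assume}
|I(u,s)|\ge\nu n,\qquad |\theta_{u,s}-\theta_{u,s'}|\ge\alpha,\qquad
\eta\le p_{u,s}\le1-\eta.
\end{equation}
These are Equations 4--6 of \citet{levine}. The second is written there in terms
of empirical policies, whose normalizing constants cancel to give the form above.
The learner need not know $\nu'=\min_u|I(u)|/n>0$, where the minimum is over the
states at all times.

CRAFT begins by replacing $\alpha$ with $\min(\alpha,1)$, so, like the original
proof, we work with $\alpha\le1$.\footnote{If some state has two successors, then
\eqref{eq:assume} forces $\alpha\le2\ln(1/\eta)$, so this replacement changes only
the logarithmic factors in \eqref{eq:rate}. Otherwise there is one state per
timestep and $\alpha$ plays no role in the assumptions.}
It uses realizable hypothesis classes of size at most $|\Phi|$, whose encoders
take at most $N_s$ values. See Appendix~\ref{app:classes}.

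\section{Method}
We first explain the main device on a single timestep, and then outline the rest
of the argument.

\subsection{Intuition: A Single Regression Step}
At step $h$, CRAFT fits a score $f_h(x_h,x_{h+1})$, with values on a grid of
spacing $\xi=\alpha/4$, by minimizing the logistic loss $L_h$ for predicting the
agent. Say that a trajectory \emph{strays} if its score is at least $\xi$ away
from the log-odds of its true edge. We need to bound $M_h(f_h)$, where $M_h(f)$
counts the trajectories that stray under $f$.

The original proof passes from empirical loss to population loss, then to the
probability of straying on each edge, and then back to the sample. We instead
apply concentration to the single statistic
\[
W_h(f)=L_h(f)-\kappa M_h(f),
\]
which gives a rebate of $\kappa$ for each stray. If $\kappa$ is smaller than the
expected cost of straying, then $\E W_h(f)$ is still at least the loss of the
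best score built from the true encoders. The minimizer $f_h$ has no more than
that loss. Its total rebate $\kappa M_h(f_h)$ is therefore at most the
fluctuation of $W_h$, which is of order $\sqrt n$.

\subsection{High-Level Description of the Proof}
After fitting $f_h$, CRAFT \emph{splits} each class of trajectories at time $h$
into pieces according to their scores. It \emph{merges} pieces that no classifier
can tell apart, which gives the classes at time $h+1$. Finally, it trains an
\emph{encoder} on these classes. Appendix~\ref{app:alg} gives the details.

The set $Z$ of trajectories that ever stray is determined by the scores and the
latent paths, without reference to any class. We show that every piece and every
class agrees outside $Z$ with a union of sets $I(u,s)$ having a common $s$. These
unions are not random, and there are few enough of them to include all of them in
the same concentration event. A sum of terms in $[-1,1]$ changes by at most $|Z|$
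when its index set is altered inside $Z$, \emph{however the alteration was
chosen}. This observation handles both merging and encoding. It takes the place
of the three results on corrupted data in the original proof (Proposition~C.3 and
Lemmas~C.4 and~C.5 there), and it leaves no probability in the induction on $h$.

\subsection{Guarantees}
In Appendix~\ref{app:proofs}, we prove the following.

\begin{theorem}\label{thm:main}
Let $\delta,\epsilon_0\in(0,1)$, and suppose that the assumptions of
Sections~\ref{sec:data} and~\ref{sec:cover} hold. There is a threshold
\begin{equation}\label{eq:rate}
n_0\in\mathcal O^*\!\left(
\frac{H^2\big(\ln(|\Phi|/\delta)+N_s^2\big)}{\eta^2\alpha^4}
\max\Big(\frac1{\nu^2},\frac1{\epsilon_0^2\nu'^2}\Big)\right),
\end{equation}
where $\mathcal O^*(T)$ means $\mathcal O(T\log^kT)$ for an absolute constant
$k$, with the following property. If $n>n_0$, and in particular if
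$|I(u,s)|\ge n_0+1$ for every edge, then with probability at least $1-\delta$
there is, for every $h\in[H]$, a bijection $\sigma_h$ from the states found by
CRAFT to $\cS_h^*$ such that the returned encoder $\phi_h'$ satisfies
\[
\Pr_{x\sim P_s}\big(\phi_h'(x)=\sigma_h^{-1}(s)\big)\ge1-\epsilon_0
\qquad\text{for all }s\in\cS_h^*.
\]
\end{theorem}

Theorem~3.1 of \citet{levine} has the same conclusion. Its threshold is
\eqref{eq:rate} with an additional factor $1/\nu$, and is imposed on every edge.
It therefore follows from Theorem~\ref{thm:main}.

\section{Related Works}
\textbf{Learning from diverse agents.} The algorithm and the theorem are due to
\citet{levine}. We also keep several ideas from their proof: convexity of the
logistic risk, comparison with a score built from the true encoders, the spacing
of clusters on the grid, and an error count that grows linearly in $h$. What is
new is the reduction of the statistical analysis to Lemmas~\ref{lem:stray}
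and~\ref{lem:avg}. In later work, \citet{rudolph} turn agent prediction into a
practical objective and study its population minimizers, without a
sample-complexity bound. \citet{schur} uses demonstrator diversity to establish
identifiability of latent actions and dynamics.

\medskip\noindent
\textbf{Statistical techniques.} Subtracting a multiple of the error inside an
empirical process is a familiar device; see the offset processes of
\citet{liang}. Our statistic $W_h$ is an elementary instance, with a count as the
offset. Establishing a property of the clean sample and then treating corruption
deterministically is standard in robust statistics, as in the resilience
criterion of \citet{steinhardt}. We use no theorem from either work.

\section{Discussion and Limitations}
Because the proof is deterministic after its first step, it holds for any order
in which CRAFT visits the classes and any rule for breaking ties. The saving of
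$1/\nu$ comes from counting strays over the whole dataset, rather than bounding
their fraction on each edge.

We have not relaxed the modeling assumptions. The result still requires a fixed
initial state, policies that ignore the noise and differ at every state, and exact
optimization oracles. We also make no claim that the exponents in \eqref{eq:rate}
are optimal.

\appendix
\section{Hypothesis Classes and Realizability}\label{app:classes}
These assumptions are those of \citet{levine}. The class $\Phi_h$ consists of
maps $\mathcal X_h\to[N_s]$, and contains $\phi_h^*$ under every numbering of
$\cS_h^*$ by $1,\dots,|\cS_h^*|$. The class $\mathcal G_h$ consists of maps
$\mathcal X_h\to\{0,1\}$. For any distinct $s,s'\in\cS_h^*$, it contains a $g$
with $P_sg=1$ and $P_{s'}g=0$. All these classes have size at most $|\Phi|$, and
the minimizations below are exact.

\section{Algorithm}\label{app:alg}
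The following is CRAFT (Algorithm~2 of \citealp{levine}) in our notation. Set
\[
\xi=\alpha/4,\qquad n_\Xi=\lceil8\ln(\eta^{-1}-1)/\alpha\rceil,\qquad
r=n_\Xi\xi/2,\qquad \Xi=\{-r+j\xi:0\le j\le n_\Xi\}.
\]
Let $\mathcal F_h$ consist of the maps $(x,x')\mapsto c(\phi(x),\psi(x'))$ with
$\phi\in\Phi_h$, $\psi\in\Phi_{h+1}$ and $c:[N_s]^2\to\Xi$. Each learned state is
represented by a \emph{class} of trajectory indices. At time $1$ the only class
is $[n]$, and $\phi_1'$ is constant. For $h=1,\dots,H-1$:

\begin{enumerate}
\item \textbf{Score.} Choose $f_h\in\mathcal F_h$ to minimize
\[
L_h(f)=\sum_{i\in A}\ln\big(1+e^{-f(x_h^i,x_{h+1}^i)}\big)
      +\sum_{i\in B}\ln\big(1+e^{f(x_h^i,x_{h+1}^i)}\big).
\]

\item \textbf{Split.} For each class $D$ at time $h$, let \emph{bin} $j$ hold the
$i\in D$ with $f_h(x_h^i,x_{h+1}^i)=-r+j\xi$. A bin is \emph{heavy} if it has at
least $h\nu n/(8H)$ members, and \emph{light} otherwise. Start at $j=0$ and
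repeat the following while $j\le n_\Xi$. If bin $j$ is light, move to $j+1$. If
it is heavy, let $j'$ be the first light bin after $j$, or $n_\Xi$ if there is
none; output the union of bins $\max(0,j-1),\dots,j'$ as a \emph{piece} of $D$,
and move to $j'+2$.

\item \textbf{Merge.} When a piece $J$ of $D$ is output, compare it with each
existing class $J'$ at time $h+1$ that holds no piece of $D$. Add $J$ to the
first such class for which
\begin{equation}\label{eq:merge}
\min_{g\in\mathcal G_{h+1}}\big(1-\widehat P_Jg+\widehat P_{J'}g\big)>\tfrac12,
\qquad\text{where }\widehat P_Jt=\frac1{|J|}\sum_{i\in J}t(x_{h+1}^i).
\end{equation}
If there is none, $J$ starts a new class.

\item \textbf{Encode.} Number the classes at time $h+1$ as $J_1,J_2,\dots$, and
choose $\phi_{h+1}'\in\Phi_{h+1}$ to minimize
$\sum_k\widehat P_{J_k}\one[\phi\ne k]$.
\end{enumerate}

\section{Proofs}\label{app:proofs}
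\subsection{Preliminary Note}\label{app:event}
We begin by fixing the constants and the one random event. Put
\[
\kappa=\frac{\eta\alpha^2}{100},\qquad \Lambda=\ln\frac2\eta,\qquad
\rho=\min(\nu,\epsilon_0\nu'),\qquad
K=H\Big(|\Phi|^2|\Xi|^{N_s^2}+2^{N_s}N_s(N_s+1)|\Phi|\Big),
\]
\[
\Delta=\sqrt{\frac n2\ln\frac{2K}\delta},\qquad m=\frac{\Lambda\Delta}\kappa,
\qquad n_0=\frac{32H^2\Lambda^2\ln(2K/\delta)}{\kappa^2\rho^2}.
\]
Let $T$ be the expression inside \eqref{eq:rate}. Since $H$, $1/\eta$ and
$1/\alpha$ are at most $T$, each of $\ln H$, $\Lambda$ and $\ln|\Xi|$ is
$\mathcal O(\log T)$. Hence $n_0=\mathcal O(T\log^3T)$, as required. Note that
$m\ge\Delta$, and that the hypothesis $n>n_0$ is equivalent to
\begin{equation}\label{eq:budget}
8Hm<\rho n.
\end{equation}

For each $h<H$, consider two kinds of sums.
\begin{enumerate}
\item[(a)] For $f\in\mathcal F_h$, the sum $W_h(f)=L_h(f)-\kappa M_h(f)$, where
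\[
M_h(f)=\sum_{i=1}^n
\one\big[\,|f(x_h^i,x_{h+1}^i)-\theta_{s_h^i,s_{h+1}^i}|\ge\xi\,\big].
\]
The function $\ln(1+e^{\pm z})$ varies by exactly $r$ on $[-r,r]$. So each
trajectory's term lies in an interval of length
$r+\kappa\le\ln(1/\eta)+\frac18+\kappa\le\Lambda$.

\item[(b)] For $U\subseteq\cS_h^*$, $s\in\cS_{h+1}^*$ and a \emph{test} $t$, the
sum $\sum_{i\in I(U,s)}t(x_{h+1}^i)$, whose mean is $|I(U,s)|\,P_st$. Here
$I(U,s)=\bigcup_{u\in U}I(u,s)$. A test is either a member of
$\mathcal G_{h+1}$, or a function $\one[\phi\ne k]$ with $\phi\in\Phi_{h+1}$ and
$k\in[N_s]$.
\end{enumerate}
There are at most $K$ sums in total, and each has independent terms by
Section~\ref{sec:data}. Hoeffding's inequality \citep{hoeffding} says that a sum
of at most $n$ independent terms, each in an interval of length $w$, deviates from
its mean by more than $w\Delta$ with probability at most
$2e^{-2\Delta^2/n}=\delta/K$. So, with probability at least $1-\delta$,
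\begin{equation}\label{eq:event}
\text{every sum (a) is within $\Lambda\Delta$ of its mean, and every sum (b) is
within $\Delta$ of its mean.}
\end{equation}
We assume \eqref{eq:budget} and \eqref{eq:event} from now on.

\subsection{Concentration Lemmas}
We first show that few trajectories stray.

\begin{lemma}\label{lem:stray}
For every $h<H$, we have $M_h(f_h)\le m$.
\end{lemma}
\begin{proof}
Fix an edge $(u,s)$ and drop its subscripts. By \eqref{eq:assume},
$|\theta|\le\ln(\eta^{-1}-1)\le r$. The average loss of a constant score $z$ on
this edge is
\[
R(z)=p\ln(1+e^{-z})+(1-p)\ln(1+e^z).
\]
This function is convex, with its minimum at $\theta$. The logarithm of
$R''(z)=e^z/(1+e^z)^2$ is $1$-Lipschitz, and $R''(\theta)=p(1-p)\ge\eta/2$. As
$\xi\le1/4$, it follows that $R''\ge3\eta/8$ within distance $\xi$ of $\theta$,
so
\[
R(\theta\pm\xi)-R(\theta)\ge3\eta\xi^2/16\ge\kappa.
\]
If $z\in\Xi$ and $|z-\theta|\ge\xi$, then moving $z$ by $\xi$ toward $\theta$
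keeps it in $\Xi$ and, by convexity, lowers $R$ by at least $\kappa$. Therefore
\begin{equation}\label{eq:margin}
R(z)-\kappa\,\one\big[|z-\theta|\ge\xi\big]\ge\min_\Xi R
\qquad\text{for all }z\in\Xi.
\end{equation}

Let $L^*=\sum_{(u,s)}|I(u,s)|\min_\Xi R_{u,s}$, summed over the edges from time
$h$ to time $h+1$. For a fixed $f$, the scores of the trajectories in $I(u,s)$
all have the same law, whichever agent produced them. Their contribution to
$\E W_h(f)$ is thus $|I(u,s)|$ times the mean of the left side of
\eqref{eq:margin} under that law. Hence $\E W_h(f)\ge L^*$, and \eqref{eq:event}
gives $W_h(f)\ge L^*-\Lambda\Delta$ for all $f\in\mathcal F_h$.

By realizability, some member of $\mathcal F_h$ assigns to each edge a minimizer
of $R_{u,s}$ over $\Xi$. Its loss is exactly $L^*$, so $L_h(f_h)\le L^*$. Thus
$\kappa M_h(f_h)=L_h(f_h)-W_h(f_h)\le\Lambda\Delta$.
\end{proof}

Let $Z_h$ be the set of trajectories counted by at least one of
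$M_1(f_1),\dots,M_h(f_h)$, with $Z_0=\emptyset$, and let $Z=Z_{H-1}$. Then
$|Z_h|\le hm$. For $s\in\cS_{h+1}^*$, call $J\subseteq[n]$ an \emph{$s$-set} if
it agrees outside $Z$ with some nonempty $I(U,s)$. A union of $s$-sets is an
$s$-set. The next lemma applies to all $s$-sets, including those chosen using the
data.

\begin{lemma}\label{lem:avg}
For every $s$-set $J$ and every test $t$, we have
$|\widehat P_Jt-P_st|\le Hm/|J|<1/7$.
\end{lemma}
\begin{proof}
The terms $t(x_{h+1}^i)-P_st$ lie in $[-1,1]$. By \eqref{eq:event}, their sum
over $I(U,s)$ has absolute value at most $\Delta$. So their sum over $J$ has
absolute value at most $\Delta+|Z|\le Hm$. Finally, $|J|\ge\nu n-Hm>7Hm$ by
\eqref{eq:budget}.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:main}}
We now show that CRAFT places a trajectory correctly for as long as it has not
strayed.

\begin{lemma}\label{lem:track}
For each $h\in[H]$, the classes at time $h$ are disjoint and can be indexed
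bijectively as $(D_u)_{u\in\cS_h^*}$, so that $D_u$ agrees with $I(u)$ outside
$Z_{h-1}$.
\end{lemma}
\begin{proof}
This holds for $h=1$. Assume it for some $h<H$.

\emph{Splitting.} Fix $u\in\cS_h^*$ and consider the bins of $D_u$. The
\emph{home} of a successor $s$ consists of the one or two adjacent bins whose
scores are at distance less than $\xi$ from $\theta_{u,s}$. The log-odds of
different successors differ by at least $4\xi$, so bins in different homes have
indices at least $3$ apart.

Outside $Z_h$, the members of $D_u$ are exactly those of $I(u)$, and each lies in
the home of its true next state. So a bin in no home has at most
$hm<h\nu n/(8H)$ members, and is light. Each home has at least
$\nu n-hm>7\nu n/8$ members, so one of its bins is heavy.

When the scan reaches the first heavy bin of a home, the piece it outputs
therefore covers that home and at most one more bin on each side. The scan resumes
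past this home, at most $3$ bins after its last bin, and so skips no bin of the
next home. Thus $D_u$ yields exactly one piece $J_{u,s}$ for each successor $s$.
These pieces are disjoint, and $J_{u,s}$ agrees with $I(u,s)$ outside $Z_h$. In
particular, it is an $s$-set.

\emph{Merging.} Let $J$ be an $s$-set and $J'$ an $s'$-set. By
Lemma~\ref{lem:avg}, the loss of any $g$ in \eqref{eq:merge} is within $2/7$ of
$1-P_sg+P_{s'}g$. This quantity is $1$ for every $g$ if $s=s'$, and is $0$ for
some $g$ otherwise. So \eqref{eq:merge} holds if and only if $s=s'$.

Taking the pieces in order, it follows that $J_{u,s}$ joins the class of the
earlier pieces with the same $s$ if there are any, and starts a new class if not.
The required comparison is never skipped, since those earlier pieces come from
classes other than $D_u$. Every $s\in\cS_{h+1}^*$ has an incoming edge, as
$\nu'>0$. So the final classes are the sets $D_s=\bigcup_uJ_{u,s}$, one for each
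$s$. They are disjoint, and $D_s$ agrees with $I(s)$ outside $Z_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial at time $1$. At time $h+1$, let $k_s$ be the number that
CRAFT gives to $D_s$, and define $\sigma_{h+1}(k_s)=s$. By Lemma~\ref{lem:track}
and \eqref{eq:budget}, this is a bijection, and each $D_s$ is an $s$-set with
\[
|D_s|\ge\nu'n-Hm>7Hm/\epsilon_0.
\]
The true encoder, with the labels $k_s$, belongs to $\Phi_{h+1}$. On the classes
it errs only on members of $Z$, each of which lies in at most one class. Its
encoding loss is therefore at most $|Z|/\min_s|D_s|\le\epsilon_0/7$.

The minimizer $\phi_{h+1}'$ does at least as well, so each term of its loss is at
most $\epsilon_0/7$. Applying Lemma~\ref{lem:avg} to the test
$t=\one[\phi_{h+1}'\ne k_s]$ gives
\[
\Pr_{x\sim P_s}\big(\phi_{h+1}'(x)\ne k_s\big)
\le\widehat P_{D_s}t+\frac{Hm}{|D_s|}\le\frac{2\epsilon_0}7<\epsilon_0.
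\]
This holds for all $h$ and $s$ on the event \eqref{eq:event}, which has
probability at least $1-\delta$.
\end{proof}

\end{document}
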